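# OPTIMAL FEEDBACK FOR LIPSCHITZ SEMILINEAR HEAT EQUATIONS WITH LOCALIZED CONTROL: ALMOST EVERYWHERE UNIQUENESS AND RIGIDITY OF THE LINEAR CASE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The undiscounted quadratic regulator is studied for a semilinear heat equation in dimension at most three. The control acts on an open set $\omega$. The nonlinearity $f$ is of class $C^2$, vanishes at zero, and has bounded first and second derivatives.

The closed loop differential inclusion has a unique solution, which is optimal, for every initial state outside a closed set that is null for all nondegenerate Gaussian measures. If $\omega$ is not dense, this set is empty only when $f$ is linear. For every other $f$, however small, some smooth initial states then have two optimal controls, and the stationary Hamilton–Jacobi equation has no classical solution bounded from below.

**Key words.** optimal control, Hamilton–Jacobi equations, closed loop equation, semilinear heat equation, conjugate points

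**AMS subject classifications.** 49L12, 49N35, 35K58

## 1. Introduction and setting of the problem

Let $\Omega\subset\mathbf R^n$ be a bounded connected open set with $C^\infty$ boundary, and let $\omega\subset\Omega$ be open and nonempty. The *state space* is $X=L^2(\Omega)$ and the *control space* is $U=L^2(\omega)$. Both norms are written $\|\cdot\|$, and $\|\cdot\|_\infty$ is the supremum norm. We also use the following notation.

(i) $A$ is the Laplacian with domain $D(A)=H^2(\Omega)\cap H^1_0(\Omega)$, and $B:U\to X$ is extension by zero.

(ii) $D$ is the Fréchet derivative, $D^+$ is the Fréchet superdifferential, and $\nabla$ is the gradient in the space variable $\xi$.

The control problem is to minimize

$$J(u,x)=\frac12\int_0^\infty\big(\|y\|^2+\|u\|^2\big)\,dt \tag{1.1}$$

over $u\in L^2(0,\infty;U)$, where $y$ is the mild solution of

$$y'=Ay+f(y)+Bu,\qquad y(0)=x\in X. \tag{1.2}$$

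The following hypotheses are in force throughout.

**(H)** $n\le3$, $f\in C^2(\mathbf R)$, $f(0)=0$, and $|f'|,|f''|\le L$ for some $L>0$.

Let $V(x)=\inf_uJ(u,x)$ be the value function. Dynamic programming leads to the Hamilton–Jacobi equation

$$\tfrac12\|B^*DV(x)\|^2-\langle Ax+f(x),DV(x)\rangle-\tfrac12\|x\|^2=0 \tag{1.3}$$

and to the closed loop equation

$$y'\in Ay+f(y)-BB^*D^+V(y),\qquad y(0)=x. \tag{1.4}$$

DEFINITION 1.1. A *solution of* (1.4) is a solution of (1.2) whose control is locally square integrable on $[0,\infty)$ and satisfies $u(t)\in-B^*D^+V(y(t))$ almost everywhere. A *classical solution of* (1.3) is a function in $C^1(X)$ that satisfies the equation on $D(A)$.

For linear $f$, (1.3) reduces to the algebraic Riccati equation and (1.4) generates a semigroup. Cannarsa and Da Prato [5] carried much of this theory over to nonlinear parabolic systems, using viscosity solutions. They showed that optimal states solve the closed loop equation. In [5, Remark 4.7] they associated a semigroup $S_t$ with that equation, while noting that its Cauchy problem could be treated directly only in special convex cases. This leaves two questions. Does the feedback law determine the motion? And for which nonlinearities does the Riccati picture survive on the whole state space?

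We answer the first question under (H). Outside a closed set $\Sigma$ that is null for every nondegenerate Gaussian measure, $V$ is of class $C^2$ and (1.4) has exactly one solution. Every optimal state, wherever it starts, lies outside $\Sigma$ at all positive times (Theorem 3.6).

Our main result answers the second question when, in addition, $\omega$ is not dense in $\Omega$. *The Riccati picture survives for no nonlinear $f$.* Everywhere uniqueness of optimal controls, everywhere uniqueness for (1.4), and the existence of a classical solution of (1.3) bounded from below are each equivalent to the linearity of $f$ (Theorems 4.5 and 5.2). By contrast, for the scalar equation $y'=f(y)+u$ the value function is always classical, with $V'(x)=f(x)+x\sqrt{1+f(x)^2/x^2}$.

Semiconcavity and differentiability along optimal trajectories were studied for finite horizon parabolic problems in [6]. Smoothness of infinite horizon value functions near the equilibrium is proved, in related settings, in [4] and [12]. In finite dimensions, smoothness outside a small closed set goes back to [10]; see [7, Chap. 6]. Section 3 follows that classical scheme of multiple minimizers and conjugate points. Unique continuation takes the place of the Hamiltonian flow, which does not exist here.

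The closest nonuniqueness results that we know are those of Pighin [14] and of Christof and Hafemeyer [8]. They concern tracking problems, and obtain several minimizers by choosing the *target* in the cost. Here the cost is fixed, the target is zero, and only the initial state may vary, as the study of a single equation (1.3) requires.

The idea of the main proof is as follows. If optimal controls were unique, they would depend continuously on $x$. Brouwer's theorem then lets us adjust an initial state of large size $M$ so that its optimal state is very flat near one point outside $\omega$. There the dual arc has size $M$, while the state stays in a range where $f''$ has one sign. Elsewhere the contribution of $f''$ averages out. The second variation is then negative, contrary to optimality.

Section 2 contains preliminaries, §3 and §4 treat uniqueness and nonuniqueness, and §5 applies the results to (1.3).

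## 2. Preliminaries

Set $\mathcal U=L^2(0,\infty;U)$ and

$$\mathcal W=\{y\in L^2(0,\infty;H^1_0):\ y'\in L^2(0,\infty;H^{-1})\}.$$

Elements of $\mathcal W$ are continuous in $X$ and tend to zero at infinity. If $J(u,x)<\infty$, the energy estimate gives $\|y\|_{\mathcal W}^2\le C(\|x\|^2+J(u,x))$.

We recall the null controllability theorem of [11], in the version with bounded controls of [9]. Its second part follows from the first by the fixed point argument used in those works.

PROPOSITION 2.1. *For every $T>0$ there is $C_T$ with the following property. For every measurable $a(t,\xi)$ with $|a|\le L$ and every $h\in X$, there is a control $v$ with $\|v\|_\infty\le C_T\|h\|$ such that the solution of*

$$\eta'=A\eta+a\eta+Bv,\qquad\eta(0)=h,$$

*vanishes at time $T$. The same holds with $f(y+\eta)-f(y)$ in place of $a\eta$, for any given $y\in L^2(0,T;X)$.*

By duality, solutions of $-q'=Aq+aq+g$ satisfy

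$$\|q(0)\|\le C_T\big(\|B^*q\|_{L^2(0,T;U)}+\|g\|_{L^1(0,T;X)}\big). \tag{2.1}$$

LEMMA 2.2. *The map*

$$\mathcal E(y,u)=(y'-Ay-f(y)-Bu,\ y(0))$$

*is of class $C^2$ from $\mathcal W\times\mathcal U$ to $L^2(0,\infty;H^{-1})\times X$. Its derivative is onto at every point, with a uniform bound for suitable preimages.*

*Proof.* Since $n\le3$, we have $H_0^1\subset L^6$ and $L^{6/5}\subset H^{-1}$. Hence

$$\|b\eta_1\eta_2\|_{L^2(H^{-1})}\le C\|b\|_{L^\infty(L^6)}\|\eta_1\|_{L^2(L^6)}\|\eta_2\|_{L^\infty(L^2)}.$$

The map $x\mapsto f''(x)$ is continuous from $L^2$ to $L^6$, and each $y\in\mathcal W$ has relatively compact range in $X$. So $y\mapsto f''(y)$ is continuous from $\mathcal W$ to $L^\infty(L^6)$. Taylor's formula gives the first assertion.

To solve $D\mathcal E(\eta,v)=(g,h)$, first steer $h$ to zero on $[0,1]$. For each integer $j\ge0$, solve the uncontrolled linearized equation on $[j,j+1]$ with source $g$ and zero initial value, and steer the result to zero on $[j+1,j+2]$. The pieces have bounded overlap, so their sum is a solution with the required bound. □

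PROPOSITION 2.3. *Every $x\in X$ has an optimal pair $(y,u)$. Each optimal pair has a unique dual arc $p\in\mathcal W$ satisfying*

$$-p'=Ap+f'(y)p+y,\qquad u=-B^*p. \tag{2.2}$$

*Moreover, $\|p(t)\|_\infty\to0$ as $t\to\infty$, and*

$$V(x)^{1/2}+\|y\|_{\mathcal W}+\|p\|_{\mathcal W}+\|p\|_\infty\le C\|x\|. \tag{2.3}$$

*Proof.* Proposition 2.1 gives $V(x)\le C\|x\|^2$. A minimizing sequence is bounded in $\mathcal W\times\mathcal U$. Since $\mathcal W$ embeds compactly in each $L^2(0,T;X)$, a weak limit is optimal.

Regard $J$ as a function of $(y,u)$. By Lemma 2.2 there is a unique multiplier $(p,p_0)\in L^2(0,\infty;H^1_0)\times X$ with $DJ=D\mathcal E^*(p,p_0)$, and its norm is at most $C\|x\|$. This identity is equivalent to (2.2) together with $p\in\mathcal W$ and $p_0=p(0)$. Finally,

$$p(t)=\int_0^\infty e^{sA}\,[f'(y)p+y](t+s)\,ds,\qquad \int_0^\infty\|e^{sA}\|_{L^2\to L^\infty}\,ds<\infty, \tag{2.4}$$

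the last integral being finite because $n\le3$. This gives the assertions in the supremum norm. □

A *variation* of an optimal pair is an element $(\eta,v)\in\mathcal W\times\mathcal U$ with $\eta'=A\eta+f'(y)\eta+Bv$. The variations with $\eta(0)=0$ form the space $\mathcal N=\ker D\mathcal E(y,u)$. The *second variation* is

$$Q(\eta,v)=\int_0^\infty\big(\|\eta\|^2+\|v\|^2\big)dt+\int_0^\infty\!\!\int_\Omega f''(y)\,p\,\eta^2\,d\xi\,dt. \tag{2.5}$$

PROPOSITION 2.4. *Let $(y,u)$ be optimal at $x$, with dual arc $p$.*

(i) *For all $h\in X$,*

$$V(x+h)\le V(x)+\langle p(0),h\rangle+C(1+\|x\|)\|h\|^2. \tag{2.6}$$

*Hence $V$ is Lipschitz and semiconcave on balls, and $y$ solves* (1.4).

(ii) *If $(\eta,v)$ is a variation with $\eta(0)=h$, then as $s\to0$,*

$$V(x+sh)\le V(x)+s\langle p(0),h\rangle+\tfrac12s^2Q(\eta,v)+o(s^2). \tag{2.7}$$

*In particular, $Q\ge0$ on $\mathcal N$.*

(iii) *If $x_j\to x$, any sequence of optimal pairs at $x_j$ has a subsequence converging in $\mathcal W\times\mathcal U$ to an optimal pair at $x$. The multipliers converge as well.*

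*Proof.* Let $(y+\tilde\eta,u+\tilde v)$ be any pair of finite cost starting at $x+h$. Integration by parts with (2.2) shows that its cost equals

$$V(x)+\langle p(0),h\rangle+\frac12\int_0^\infty\big(\|\tilde\eta\|^2+\|\tilde v\|^2\big)dt+\iint p\,[f(y+\tilde\eta)-f(y)-f'(y)\tilde\eta].$$

Taking $(\tilde\eta,\tilde v)$ from Proposition 2.1 gives (2.6). Tails of optimal pairs are optimal, so $p(t)\in D^+V(y(t))$ for all $t$. This proves (i).

For (ii), Lemma 2.2 and the implicit function theorem give a $C^1$ curve $(y_s,u_s)$ through $(y,u)$, with tangent $(\eta,v)$, such that $\mathcal E(y_s,u_s)=(0,x+sh)$. Inserting this curve in the identity above yields (2.7).

For (iii), a weak limit is optimal because $V$ is continuous. The costs converge, so the convergence is strong in $L^2(0,\infty;X)\times\mathcal U$, and then in $\mathcal W\times\mathcal U$ by (1.2). The operators $D\mathcal E^*$ converge in norm and are uniformly bounded below. Hence the multipliers converge. □

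## 3. Uniqueness for the closed loop equation

In this section $\omega$ is arbitrary. We start with a unique continuation lemma of the type proved by Agmon and Nirenberg [1].

LEMMA 3.1. *Let $\eta,\pi\in\mathcal W$ satisfy*

$$\|\eta'-A\eta\|+\|\pi'+A\pi\|\le C(\|\eta\|+\|\pi\|)\quad\text{a.e.}$$

*If $\eta(0)=\pi(0)=0$, then $\eta=\pi=0$.*

*Proof.* Put $w=(\eta,\pi)$ and $\mathcal A=\operatorname{diag}(A,-A)$. Fix $T>0$ and a smooth cutoff $\zeta$ equal to 1 on $[0,T]$ and to 0 near $T+1$. Let $\phi=\tau(T+1-t)^2$ and $Z=e^\phi\zeta w$. Then $Z$ vanishes at $0$ and at $T+1$. Expanding the square and integrating by parts in each eigenmode of $\mathcal A$, we obtain

$$\int_0^{T+1}\|Z'-(\mathcal A+\phi')Z\|^2\ge\int_0^{T+1}\phi''\|Z\|^2=2\tau\int_0^{T+1}\|Z\|^2 .$$

The left side is at most $C\int\|Z\|^2+Ce^{2\tau}$, with $C$ independent of $\tau$. Since $\phi\ge\tau$ on $[0,T]$, we get $(2\tau-C)\int_0^T\|w\|^2\le C$ for large $\tau$. Let $\tau\to\infty$. □

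Dual arcs are bounded and $f'$ is Lipschitz. So the lemma applies to the difference of two optimal states and of their dual arcs, and shows that

$$\text{distinct optimal pairs at }x\text{ have distinct values of }p(0). \tag{3.1}$$

Call $(\eta_0,v_0)\in\mathcal N\setminus\{0\}$ a *null vector* if $Q(\eta_0,v_0)=0$. Since $Q\ge0$ on $\mathcal N$, a null vector is $Q$-orthogonal to $\mathcal N$. As in Proposition 2.3, it has a multiplier $\pi\in\mathcal W$, which satisfies

$$-\pi'=A\pi+f'(y)\pi+(1+f''(y)p)\eta_0,\qquad v_0=-B^*\pi. \tag{3.2}$$

Writing $Q$ also for the associated bilinear form, we have

$$\pi(0)\ne0,\qquad Q\big((\eta_0,v_0),(\eta,v)\big)=\langle\pi(0),\eta(0)\rangle \tag{3.3}$$

for every variation $(\eta,v)$. The first assertion follows from Lemma 3.1, and the second is the multiplier identity.

DEFINITION 3.2. A state is *regular* if it has exactly one optimal pair and this pair has no null vector. We denote by $\Sigma$ the set of all other states.

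PROPOSITION 3.3. *The set $X\setminus\Sigma$ is open. On it the optimal pair is a $C^1$ function of $x$, $V$ is of class $C^2$, and $DV(x)=p(0)$.*

*Proof.* Let $x$ be regular. On $\mathcal N$, the first integral in (2.5) is the square of an equivalent norm. The second is sequentially weakly continuous, by local compactness and because $\|p(t)\|_\infty\to0$. As $Q$ is positive on $\mathcal N\setminus\{0\}$, it is therefore coercive on $\mathcal N$.

Consider the $C^1$ system

$$DJ(y,u)=D\mathcal E(y,u)^*(p,p_0),\qquad\mathcal E(y,u)=(0,\tilde x).$$

Its linearization at the optimal solution for $x$ is invertible, since $D\mathcal E$ is onto and $Q$ is coercive on its kernel. So for $\tilde x$ near $x$ it has a unique nearby solution, of class $C^1$ in $\tilde x$. By Proposition 2.4(iii), every optimal pair at $\tilde x$ is given by this solution when $\tilde x$ is close enough to $x$. The linearization remains invertible, which excludes null vectors.

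Finally, (2.6) at $x$ and at $x+h$ gives $DV(x)=p(0)$, and this is a $C^1$ function of $x$. □

PROPOSITION 3.4. *If $(y,u)$ is optimal at any $x\in X$, then $y(t_0)\notin\Sigma$ for all $t_0>0$.*

*Proof.* Follow $(y,u)$ up to $t_0$, and then any optimal pair at $y(t_0)$. This gives an optimal pair at $x$, with some dual arc $\tilde p$. On $(0,t_0)$, the function $q=\tilde p-p$ solves $-q'=Aq+f'(y)q$ and $B^*q=0$. By (2.1), $q(0)=0$, so the two pairs coincide by (3.1).

Suppose that the tail of $(y,u)$ has a null vector. Extended by zero to $(0,t_0)$, it is a null vector of $(y,u)$. On $(0,t_0)$ equation (3.2) is then homogeneous and $B^*\pi=0$. By (2.1), $\pi(0)=0$, contrary to (3.3). □

PROPOSITION 3.5. *Every Gaussian measure on $X$ with injective covariance vanishes on $\Sigma$.*

*Proof.* For $h\in X$, let $E_h$ be the Borel set of those $x$ for which

$$s^{-2}\big[V(x+sh)+V(x-sh)-2V(x)\big]\to-\infty\qquad(s=1/i,\ i\to\infty).$$

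We claim that for each $x\in\Sigma$ there is $q\neq0$ such that $x\in E_h$ whenever $\langle q,h\rangle\ne0$.

If $x$ has two optimal pairs, take $q=p_1(0)-p_2(0)$. By (2.6), the bracket is at most $-s|\langle q,h\rangle|+Cs^2$.

If there is a null vector $(\eta_0,v_0)$, take $q=\pi(0)$ and a variation $(\eta,v)$ with $\eta(0)=h$. Apply (2.7) to $(\eta,v)+\lambda(\eta_0,v_0)$. By (3.3), the upper limit of the quotient is at most $Q(\eta,v)+2\lambda\langle q,h\rangle$ for every real $\lambda$. The claim follows.

Let $(h_j)$ be an orthonormal eigenbasis of the covariance. By the claim, $\Sigma\subset\bigcup_jE_{h_j}$. On each line parallel to $h_j$, $V$ is locally semiconcave, so it has a second order expansion almost everywhere. Thus $E_{h_j}$ meets each such line in a Lebesgue null set. The measure is the product of a nondegenerate Gaussian measure on $\mathbf Rh_j$ and a measure on $h_j^\perp$. By Fubini's theorem it vanishes on $E_{h_j}$. □

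We can now state the main result of this section.

THEOREM 3.6. *Assume* (H). *The set $\Sigma$ is closed, nowhere dense, and null for every nondegenerate Gaussian measure on $X$. Moreover:*

(i) *$V$ is of class $C^2$ on $X\setminus\Sigma$ and satisfies* (1.3) *on $D(A)\setminus\Sigma$.*

(ii) *For $x\notin\Sigma$,* (1.4) *has exactly one solution $S_tx$, and it is the optimal state. The maps $S_t$ form a semigroup of $C^1$ maps of $X\setminus\Sigma$ into itself.*

(iii) *For any $x\in X$, the optimal states are exactly the solutions of* (1.4) *that lie outside $\Sigma$ for all $t>0$.*

*Proof.* The first assertion follows from Propositions 3.3 and 3.5, since nondegenerate Gaussian measures charge every ball.

Let $x\in D(A)\setminus\Sigma$. The optimal control is continuous in time, so $y$ has right derivative $Ax+f(x)-BB^*DV(x)$ at $0$. Differentiating

$$V(y(t))+\frac12\int_0^t\big(\|y\|^2+\|u\|^2\big)ds=V(x)$$

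at $t=0$ gives (i).

For $x\notin\Sigma$, the optimal state remains in $X\setminus\Sigma$ by Proposition 3.4. On this open set $D^+V=\{DV\}$ and $DV$ is locally Lipschitz. By Gronwall's lemma, no solution of (1.4) can leave the optimal state. This proves (ii).

Optimal states have the property in (iii), by Propositions 2.4 and 3.4. Conversely, a solution with that property is optimal from each $t>0$ on, by (ii). Letting $t\to0$ shows that its cost is $V(x)$. □

## 4. Nonuniqueness

In this section $f$ is not linear and $\omega$ is not dense in $\Omega$. Write $O_\varrho=\{|\xi|<\varrho\}$. We choose the origin and $d\in(0,1]$ so that $\overline{O_d}\subset\Omega\setminus\overline\omega$.

For $z=(t,\xi)$ put $|z|=\max(|t|^{1/2},|\xi|)$ and $\varrho\circ z=(\varrho^2t,\varrho\xi)$. The *degree* of $t^j\xi^\alpha$ is $2j+|\alpha|$, and a function is *caloric* if it solves the heat equation. Fix a smooth nonincreasing $\psi^0$, equal to 1 on $[0,1]$ and to 0 on $[2,\infty)$, and set

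$$\psi_\varrho(z)=\psi^0(|t|^{1/2}/\varrho)\,\psi^0(|\xi|/\varrho).$$

We need four lemmas. The first provides the flat profile that the optimal state will be made to follow.

LEMMA 4.1. *There exist $c\in\mathbf R$, $\sigma=\pm1$, $I>0$, an integer $k\ge2(n+4)$, and a caloric polynomial $P$, homogeneous of degree $k$, such that $P(0,\xi)=\sum_i\xi_i^k$ and*

$$|\nabla P(z)|+|\nabla^2P(z)|>0\quad\text{for }z\ne0, \tag{4.1}$$

$$\sigma\int_{\mathbf R^{n+1}}f''(c+P)\,\psi_R\,dz\ge I\quad\text{for all }R\ge1. \tag{4.2}$$

*Proof.* Choose $c$, $\sigma$ and $\kappa_0,s_0>0$ with $\sigma f''\ge2\kappa_0$ on $[c-s_0,c+s_0]$. Take $k\ge 2(n+4)$ so large that $\gamma=(n+2)/k$ satisfies $2L\gamma\le\kappa_0s_0$.

Define the heat polynomials by $e^{\lambda s+\lambda^2t}=\sum_j\lambda^jH_j(t,s)/j!$, and let $P=\sum_iH_k(t,\xi_i)$. We have $\partial_sH_j=jH_{j-1}$ and $H_{j+1}=sH_j+2jtH_{j-1}$. Since $H_0=1$ and $H_j(0,s)=s^j$, two consecutive $H_j$ have no common zero other than the origin. This gives (4.1).

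For $S>s_0$, the second mean value theorem and $|f'|\le L$ give

$$\Big|\int_{s_0}^Sf''(c\pm s)\,\gamma s^{\gamma-1}ds\Big|\le2L\gamma s_0^{\gamma-1}\le\kappa_0s_0^\gamma .$$

Hence $\sigma\int_0^Sf''(c\pm s)\gamma s^{\gamma-1}ds\ge\kappa_0\min(S,s_0)^\gamma$ for all $S>0$. For $|z|=1$, the substitution $s=\varrho^k|P(z)|$ turns this into

$$\sigma\int_0^{S}f''\big(c+P(\varrho\circ z)\big)\varrho^{n+1}d\varrho\ge\kappa_0\int_0^{S}1_{\{|P(\varrho\circ z)|\le s_0\}}\,\varrho^{n+1}d\varrho\qquad(S>0).$$

The last inequality is also true when $P(z)=0$. Since $\psi_R$ is nonincreasing along each ray $\varrho\mapsto\varrho\circ z$, integration in parabolic polar coordinates yields (4.2), with $I=\kappa_0\operatorname{meas}\{|z|\le1,\ |P|\le s_0\}$. □

The second lemma is van der Corput's estimate, with $f''$ in the role of the oscillating exponential.

LEMMA 4.2. *Let $0<\kappa<R\le3$, and let $\varphi\in C^1(\mathbf R^n)$ be supported in $\overline{O_{R-\kappa}}$. Suppose that $\|Z\|_{C^{5/2}(\overline{O_R})}\le1/\kappa$, and that $|\nabla Z|+|\nabla^2Z|\ge\kappa$ on the support of $\varphi$. Then*

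$$\Big|\int f''(\Lambda Z)\,\varphi\,d\xi\Big|\le C_\kappa\Lambda^{-1/2}\|\varphi\|_{C^1}\qquad(\Lambda\ge1).$$

*Proof.* Use a partition of unity at a scale depending only on $\kappa$. This reduces the problem to a ball on which, for some unit vector $\nu$ and some $\kappa'=\kappa'(\kappa)>0$, either $|\partial_\nu Z|\ge\kappa'$ throughout or $|\partial_\nu^2Z|\ge\kappa'$ throughout.

On each chord parallel to $\nu$, the set where $|\partial_\nu Z|<\kappa'\Lambda^{-1/2}$ is empty or is an interval of length at most $2\Lambda^{-1/2}$. There we use $|f''|\le L$. On the remaining intervals, at most two in number, write

$$f''(\Lambda Z)=\frac{\partial_\nu[f'(\Lambda Z)]}{\Lambda\,\partial_\nu Z}$$

and integrate by parts. The supremum and the variation of $1/\partial_\nu Z$ there are at most $C_\kappa\Lambda^{1/2}$; in the second case this is because $\partial_\nu Z$ is monotone. Since $|f'|\le L$, the estimate follows. □

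The third lemma uses the device of subtracting a Taylor polynomial from the fundamental solution, as in Bers [3] and, for parabolic equations, [2]. Let $G$ be the heat kernel of $\mathbf R^n$, extended by zero to $t\le0$. Let $\mathcal P$ be the space of caloric polynomials of degree less than $k$, normed by the largest absolute value of a coefficient. For $r,\delta\in(0,1]$ put

$$m(z)=\max(|z|,r)^k,\qquad \Gamma_\delta=(-\delta,\delta)\times O_1 .$$

LEMMA 4.3. *There is a bounded linear map $\Pi:L^1(\Gamma_\delta)\to\mathcal P$ such that $|g|\le m$ implies*

$$\|\Pi g\|\le\mu(\delta),\qquad|G*g-\Pi g|\le\mu(\delta)\,m\quad\text{on }\Gamma_\delta .$$

*Here $g$ is extended by zero, $\mu(\delta)$ is independent of $r$, and $\mu(\delta)\to0$ as $\delta\to0$.*

*Proof.* For $z'\ne0$, let $T(\cdot,z')\in\mathcal P$ be the sum of the terms of degree less than $k$ in the Taylor series of $G(\cdot-z')$ at $0$. The kernel is smooth off the origin and homogeneous of degree $-n$. So the coefficients of degree $j$ are bounded by $C|z'|^{-n-j}$, and

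$$|G(z-z')-T(z,z')|\le C|z|^k|z'|^{-n-k}\qquad(|z'|\ge2|z|).$$

Define $\Pi g=\int_{|z'|>r}T(\cdot,z')g(z')\,dz'$. Its norm is at most $C\int_{\Gamma_\delta}|z'|^{-n}dz'$.

Fix $z\in\Gamma_\delta$ and put $\varrho=\max(|z|,r)$. The integral of $G(z-z')|g(z')|$ over $|z'|\le2\varrho$ is at most $2\delta(2\varrho)^k$. For $r<|z'|\le2\varrho$ we have $|Tg|\le C\varrho^k|z'|^{-n}$. For $|z'|>2\varrho$ the same bound holds for $|(G-T)g|$. So we may take $\mu(\delta)=C\big(\delta+\int_{\Gamma_\delta}|z'|^{-n}dz'\big)$. This tends to zero because $|z'|^{-n}$ is locally integrable in $\mathbf R^{n+1}$. □

The fourth lemma controls the sign of the dual arc, uniformly in the size of the initial state.

LEMMA 4.4. *There exist $\kappa_1>0$ and $x_0\in C^\infty(\overline\Omega)$, vanishing on $\partial\Omega$, such that:*

(i) *$x_0=P(0,\cdot)$ near $0$;*

(ii) *all other critical points of $x_0$ in $\overline\Omega$ lie in $O_d$ and are nondegenerate;*

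(iii) *if $\|x-x_0\|\le\kappa_1$ and $M>0$, every dual arc at $Mx$ satisfies $\sigma p(0,0)\le-\kappa_1M$.*

*Proof.* Put $N=N(x)=\int_0^\infty\|e^{tA}x\|dt$. We first show that every dual arc at $x$ satisfies

$$\big\|p(0)-\tfrac12(-A)^{-1}x\big\|_\infty\le C_0N(x). \tag{4.3}$$

Let $y^0=e^{tA}x$. For a pair of finite cost starting at $x$, set $w=y-y^0$ and $E^2=\int_0^\infty(\|w\|^2+\|u\|^2)dt$. Duhamel's formula gives $\sup_t\|w\|\le C(N+E)$. Hence

$$\Big|2J(u,x)-\int_0^\infty\|y^0\|^2dt-E^2\Big|=2\Big|\int_0^\infty\langle y^0,w\rangle\,dt\Big|\le CN(N+E).$$

Consider the pair that uses $u=0$ on $[0,1]$ and is optimal afterwards. By Gronwall's lemma, $\|w\|\le CN$ on $[0,1]$. Since $\|y^0(1)\|\le N$, (2.3) shows that $E\le CN$ for this pair. Comparing costs, an optimal pair satisfies $E^2\le CN(N+E)$, and so $E\le CN$.

Now (2.1) on $(t,t+1)$, with $B^*p=-u$, gives $\sup_t\|p\|\le CN$. In (2.4) at $t=0$, the term $y^0$ contributes $\frac12(-A)^{-1}x$, and $f'(y)p+w$ contributes at most $CN$ in the supremum norm. This proves (4.3).

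The functionals $N$ and $\ell(x)=\frac12((-A)^{-1}x)(0)$ are continuous on $X$ and positively homogeneous. So (iii) holds, with some $\kappa_1$, for any $x_0$ in the open set

$$\mathcal O=\{x:\ -\sigma\ell(x)>C_0N(x)\}.$$

Take $b\in C_c^\infty(O_1)$ with $-\Delta b(0)=1$, and put $x_1=-2\sigma\Delta^2[\lambda^2b(\xi/\lambda)]$ with $0<\lambda<d$. Then $-\sigma\ell(x_1)=1$ and

$$\|e^{tA}x_1\|\le C\lambda^{n/2}\min(\lambda^{-2},\lambda^2t^{-2}).$$

Thus $N(x_1)\le C\lambda^{n/2}$, and $x_1\in\mathcal O$ for small $\lambda$.

We make three changes to $x_1$, each small in $X$. First, add a small multiple of a smooth function that vanishes on $\partial\Omega$ and has no critical point in $\overline\Omega\setminus O_d$. Such a function exists by [11, Lemma 1.1]. Next, use a cutoff to replace the result by $P(0,\cdot)$ in a small ball about $0$. The nonzero critical points now form a compact subset of $O_d\setminus\{0\}$. Finally, take $\zeta\in C_c^\infty(O_d\setminus\{0\})$ equal to 1 near that set, and subtract $\zeta(\xi)\,a\cdot\xi$, where $a$ is a small regular value of the gradient. This gives (i) and (ii). □

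We will use the standard $L^q$ and Schauder estimates of [13, Chap. IV], including the following local form.

**(R)** Let $Z_t-\Delta Z=g(Z)$ in a cylinder, where $g(0)=0$ and $g$ has Lipschitz constant at most $L$. On a smaller ball, and away from the initial time, the $C^{5/2}$ norm of $Z(t,\cdot)$ is bounded in terms of $\sup|Z|$. If the initial value is bounded in $C^3$, the bound holds up to the initial time, uniformly for cylinders of bounded height.

THEOREM 4.5. *Assume* (H). *Suppose that $f$ is not linear and that $\omega$ is not dense in $\Omega$. Then there are initial states $x\in C^\infty(\overline\Omega)\cap H^1_0(\Omega)$, of arbitrarily large norm, with at least two optimal pairs.*

*Proof.* Fix $d_0<d/2$ with $x_0=P(0,\cdot)$ on $O_{2d_0}$, and put $\varrho_0=d_0/4$. Take $\chi\in C_c^\infty(O_{2d_0})$ equal to 1 on $O_{d_0}$. Take $\beta\in C_c^\infty(O_d)$ equal to 1 near $\overline{O_{2d_0}}$ and near all critical points of $x_0$.

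There are two parameters. The first is $\delta\in(0,\varrho_0^2)$. The second is $r=2^{-j_1}\varrho_0$, where the integer $j_1$ is so large that $M:=r^{-k}\ge1/\delta$. Constants $C$ depend on neither parameter, and constants $C_\delta$ do not depend on $r$. It is convenient to start the control problem at time $-\delta$.

For $\theta\in\mathcal P$ with $\|\theta\|\le1$, set

$$x_\theta=x_0+\beta\,\big[(P+\theta)(-\delta,\cdot)-P(0,\cdot)\big].$$

We show that, if $\delta$ is small and then $r$ is small, one of the states $Mx_\theta$ has two optimal pairs. Since $x_\theta=x_0\not\equiv0$ outside $O_d$, this will prove the theorem.

Suppose instead that each $Mx_\theta$ has a single optimal state $MY_\theta$, with dual arc $p_\theta$. By Proposition 2.4(iii), $\theta\mapsto Y_\theta$ is continuous into $\mathcal W$. By (2.2) and (2.3), the controls are bounded by $CM$. Parabolic regularity then shows that, for each $q<\infty$,

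$$Y_\theta\text{ and }p_\theta/M\text{ are bounded in }W^{2,1}_q((-\delta,1)\times\Omega), \tag{4.4}$$

uniformly in $\theta$, $\delta$ and $r$. In particular they are bounded in the parabolic Hölder space of order $3/2$.

*Step 1. Flattening an optimal state.* The function $\chi(Y_\theta-P-\theta)$ vanishes at $t=-\delta$. On $\Gamma_\delta$ it therefore equals $G*g_\theta$, where

$$g_\theta=\chi\,\frac{f(MY_\theta)}M-(2\nabla\chi\cdot\nabla+\Delta\chi)(Y_\theta-P-\theta).$$

We have $|g_\theta|\le C_1$ everywhere, and $|g_\theta|\le L|Y_\theta|$ for $|\xi|<d_0$. Let $C_P$ satisfy $|P|\le C_P|z|^k$, and set

$$K=\max\{C_1d_0^{-k},\ L(C_P+|c|+1)\},\qquad \varepsilon=K\mu(\delta).$$

Let $\hat g_\theta$ be the truncation of $g_\theta$ to $[-Km,Km]$. For small $\delta$ we have $\varepsilon+|c|\delta\le1$. By Lemma 4.3, the continuous map $\theta\mapsto c/M-\Pi\hat g_\theta$ then sends the unit ball of $\mathcal P$ into itself. Let $\theta$ be a fixed point, given by Brouwer's theorem. We drop the index on $Y$, $p$ and $g$, and write $y=MY$.

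We claim that the truncation is inactive. Put $e=G*(g-\hat g)$. For $|\xi|<d_0$,

$$Y=P+c/M+(G*\hat g-\Pi\hat g)+e .$$

Since $1/M\le m$, it follows that $|g|\le Km+L|e|$ there. For $|\xi|\ge d_0$ we have $|g|\le Km$. Thus $|g-\hat g|\le L|e|$ everywhere, and $\|e(t)\|_\infty\le L\int_{-\delta}^t\|e(s)\|_\infty ds$. Hence $e=0$, and

$$|Y-P-c/M|\le\varepsilon\,m\qquad\text{on }[-\delta,\delta]\times O_{d_0}. \tag{4.5}$$

Also $\|\theta\|\le\varepsilon+|c|\delta$. Together with (4.4), this gives

$$\sup_{|t|\le\delta}\|Y(t)-x_0\|_\infty\to0\quad\text{as }\delta\to0,\text{ uniformly in }r. \tag{4.6}$$

*Step 2. A test variation.* Take $v=1$ on $(-\delta,0)\times\omega$, and let $\eta$ solve the linearized equation with $\eta(-\delta)=0$. By comparison, and since $\Omega$ is connected,

$$\eta(0,0)\ge e^{-L\delta}\int_0^\delta(e^{sA}1_\omega)(0)\,ds>0 .$$

On $(0,\delta)$ steer $\eta$ to zero by Proposition 2.1, and take $v=0$ afterwards. Then $(\eta,v)\in\mathcal N$, $\|v\|_\infty\le C_\delta$, and $\eta$ is bounded by $C_\delta$ in the parabolic Hölder space of order $3/2$.

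By Lemma 4.4(iii), (4.6) and (4.4), we have $\sigma p(0,0)\le-\kappa_1M/2$ for small $\delta$. Hence $\varphi=p\eta^2/M$ satisfies

$$\sigma\varphi(0)\le-1/C_\delta,\qquad|\varphi(z)-\varphi(0)|\le C_\delta|z|,\qquad|\varphi|+|\nabla\varphi|\le C_\delta . \tag{4.7}$$

Moreover,

$$Q(\eta,v)\le C_\delta+M\iint f''(y)\,\varphi, \tag{4.8}$$

where from now on double integrals are taken over $(-\delta,\delta)\times\Omega$. For an integer $j_0\ge0$ to be chosen, we split this integral by means of

$$1=\psi_{2^{j_0}r}+\sum_{j=j_0+1}^{j_1}(\psi_{2^jr}-\psi_{2^{j-1}r})+(\beta-\psi_{\varrho_0})+(1-\beta).$$

*Step 3. The last two terms.* The functions $Y(t)$ are bounded in $C^{3/2}(\overline\Omega)$ by (4.4), and in $C^{5/2}(\overline{O_d})$ by (R). By interpolation, the convergence in (4.6) also holds in $C^1(\overline\Omega)$ and in $C^2(\overline{O_d})$.

On the support of $\beta-\psi_{\varrho_0}$ we have $|\xi|\ge\varrho_0$. So for small $\delta$, Lemma 4.4(ii) allows us to apply Lemma 4.2 at each time, with $\Lambda=M$. This term contributes at most $C_\delta M^{-1/2}$.

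On the support of $1-\beta$, $|\nabla Y|$ is bounded below. Since $\varphi=0$ on $\partial\Omega$,

$$\iint f''(MY)(1-\beta)\varphi=-\frac1M\iint f'(MY)\operatorname{div}\frac{(1-\beta)\varphi\,\nabla Y}{|\nabla Y|^2},$$

and this is bounded by $C_\delta/M$, in view of (4.4). As $k\ge2(n+4)$, the two terms together contribute at most $C_\delta r^{n+4}$.

*Step 4. The intermediate scales.* Let $\varrho=2^jr\le\varrho_0$, $\Lambda=2^{jk}$, and $Z(z)=\varrho^{-k}Y(\varrho\circ z)$. Then $y(\varrho\circ z)=\Lambda Z(z)$. On the cylinder $\{|z|<4,\ |t|\le\delta/\varrho^2\}$, the state equation and (4.5) give

$$Z_t-\Delta Z=\varrho^2f(\Lambda Z)/\Lambda,\qquad|Z-P-c/\Lambda|\le4^k\varepsilon .$$

If this cylinder reaches the initial time, then $Z$ is at that time a bounded polynomial of degree at most $k$, and so it is bounded in $C^3$. In either case, (R) bounds $Z(t,\cdot)$ in $C^{5/2}(\overline{O_3})$ for $|t|\le\min(4,\delta/\varrho^2)$, uniformly in all parameters.

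By interpolation, $\nabla(Z-P)$ and $\nabla^2(Z-P)$ tend to zero uniformly with $\varepsilon$. By (4.1), for small $\delta$ the quantity $|\nabla Z|+|\nabla^2Z|$ has a fixed positive lower bound where $\frac12\le|z|\le2$. Lemma 4.2 and (4.7) now give

$$\Big|\iint f''(y)\varphi\,(\psi_\varrho-\psi_{\varrho/2})\Big|\le C\varrho^{n+2}\Lambda^{-1/2}\big(|\varphi(0)|+C_\delta\varrho\big)\le Cr^{n+2}4^{-j}\big(|\varphi(0)|+C_\delta2^jr\big).$$

The constant $C$ is independent of $\delta$. We can therefore fix $j_0$, independently of $\delta$ and $r$, so that the sum over $j>j_0$ is at most

$$r^{n+2}\big(\tfrac14I|\varphi(0)|+C_\delta r\big).$$

*Step 5. The core.* For small $r$, (4.5) gives

$$|y(r\circ z)-c-P(z)|\le2^{(j_0+1)k}\varepsilon\qquad\text{for }|z|\le2^{j_0+1}.$$

Now fix $\delta$ so small that the preceding steps apply and that, by (4.2) and the continuity of $f''$, this bound implies

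$$\sigma\int f''(y(r\circ z))\,\psi_{2^{j_0}}(z)\,dz\ge I/2 .$$

By (4.7), the core contributes at most $r^{n+2}\big(-\frac12I|\varphi(0)|+C_\delta r\big)$.

Adding all contributions in (4.8), we obtain

$$Q(\eta,v)\le C_\delta+r^{n+2-k}\big(-\tfrac14I|\varphi(0)|+C_\delta r\big).$$

Since $|\varphi(0)|\ge1/C_\delta$ and $k>n+2$, the right side is negative for all small $r$. This contradicts Proposition 2.4(ii). □

## 5. Application to the stationary Hamilton–Jacobi equation

We first show that the value function is the only candidate for a classical solution bounded from below.

LEMMA 5.1. *If $\Phi$ is a classical solution of* (1.3) *that is bounded from below, then $\Phi-\Phi(0)=V$.*

*Proof.* Solutions of (1.2) with locally square integrable controls are strong for $t>0$. Along them, (1.3) gives

$$\frac d{dt}\Phi(y)+\tfrac12\|y\|^2+\tfrac12\|u\|^2=\tfrac12\|u+B^*D\Phi(y)\|^2\quad\text{a.e.} \tag{5.1}$$

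States of finite cost tend to zero. Hence $V(x)\ge\Phi(x)-\Phi(0)$.

The semigroup $e^{tA}$ is compact and $D\Phi$ is continuous. So (1.2) with $u=-B^*D\Phi(y)$ has a local solution [15, §6.2], which we extend to a maximal one. By (5.1) and the lower bound on $\Phi$, its accumulated cost stays bounded. In particular $u$ is square integrable, so at a finite endpoint $y$ would have a limit and could be continued. The solution is thus global and of finite cost. By (5.1), that cost is $\Phi(x)-\Phi(0)$. □

THEOREM 5.2. *Assume* (H), *and suppose that $\omega$ is not dense in $\Omega$. The following statements are equivalent:*

(a) *$f$ is linear.*

(b) *$\Sigma$ is empty.*

(c) *Equation* (1.3) *has a classical solution bounded from below.*

(d) *$V$ is Gâteaux differentiable at every point of $X$.*

(e) *The closed loop equation* (1.4) *has a unique solution for every $x\in X$.*

(f) *Every $x\in X$ has a unique optimal control.*

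*Proof.* If $f$ is linear, the problem is strictly convex and $Q$ is positive definite, so (a) implies (b). By Theorem 3.6, (b) implies (c) and (e). By Lemma 5.1, (c) implies (d).

Under (d), inequality (2.6) shows that all dual arcs at $x$ have the same initial value, and (f) follows from (3.1). Statement (e) also implies (f), because every optimal state solves (1.4). Finally, (f) implies (a) by Theorem 4.5. □

*Remark* 5.3. Consider $y_t=\Delta y+\epsilon\sin y+1_\omega u$, with $n\le3$ and $\omega$ not dense. For every $\epsilon\ne0$, equation (1.3) has no nonnegative classical solution on $X$. This includes small $\epsilon$, for which the uncontrolled equation is a strict contraction. On the other hand, $0\notin\Sigma$ by Proposition 3.4, so $V$ is of class $C^2$ near the origin. The Riccati solution thus persists locally under the perturbation, but never globally.

*Remark* 5.4. Theorem 3.6 includes the case $\omega=\Omega$. Theorems 4.5 and 5.2 do not, because Step 1 of the proof of Theorem 4.5 needs a region free of control. We also make no claim for superlinear terms such as $f(y)=-y^3$. Our construction needs dual arcs that grow in proportion to the initial state, and strong absorption can prevent this.
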